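# TOPOLOGICAL INVARIANTS AND LINEAR THRESHOLD MACHINES: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Abelson showed that a machine which sees the plane only through finitely many linear threshold elements recognizes no non-trivial topological invariant. We prove this by one observation: for any such machine there is an unevenly spaced grid on which all non-empty figures look alike. The proof uses only the pigeonhole principle, and it dispenses with Abelson's hypotheses of uniformity and finite sensitivity. A separate counting argument gives his theorem on figures "in context", together with a nearly optimal bound on the number of elements needed for a topological predicate.

## 1. Introduction

This paper concerns the "computational geometry" of Minsky and Papert [2], as extended by Abelson [1] to machines built from linear threshold elements. We first describe the setting and the earlier work, and then the plan of the paper.

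Divide the plane into closed unit squares with integer corners. A *figure* is a finite set of these squares, which we identify with their union. The *retina* $R_N$ consists of the $N^2$ squares in $[0,N]\times[0,N]$. A *predicate* assigns 0 or 1 to each figure, and $\lceil P\rceil$ denotes the truth value of the statement $P$. A predicate is *topologically invariant* if it agrees on any two figures related by a continuous deformation of the plane. Examples are

$$\lceil X \text{ is connected}\rceil, \qquad \lceil X \text{ has Euler characteristic } 1\rceil .$$

The main result of [1], Theorem 8.1, says that a topologically invariant predicate computed by a uniform linear threshold machine is constant on non-empty figures. Abelson's proof, the only earlier one known to us, has four stages:

1. A Parity Theorem bounds the number of threshold elements needed to compute parity.
2. A Collapsing Theorem, with a construction of Paterson quoted from [2], shows that the predicate depends only on the Euler characteristic.
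3. A Saturation Theorem shows that one part of a figure can be hidden from the machine by adding many others.
4. An induction on canonical figures uses saturation to remove holes and components.

None of these stages is needed here. We stretch the rows and columns of the grid until each threshold element gives all the enlarged cells weights of one sign, and also gives the same answer on a single cell as on the whole grid. A non-empty figure drawn on this grid lies between a cell and the whole grid, so it receives that answer too. Since stretching does not change topology, the theorem follows.

Two of the ingredients are old. Sorting pieces of the retina by the signs of their weights, so that the sums behave monotonically, is Abelson's idea ([1], §§3 and 7). The grid is supplied by the product form of Ramsey's theorem [3, 4], and we include the short proof of the case we use. Ramsey's theorem has often served to make a computing device behave regularly on a subset of its inputs; see Moran, Snir and Manber [5]. What we add is the coloring of rectangles which traps all figures at once.

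Section 2 contains the definitions and Section 3 the entire proof of the main theorem. The next two sections are supplements, independent of Section 3. Section 4 proves the other result announced in Abelson's abstract, on figures in context. Section 5 shows that a non-trivial topological predicate requires almost as many threshold elements as the retina has squares.

## 2. Linear Threshold Machines

**Definition 2.1.** Assign a real weight $\mu(p)$ to each square $p$ of a retina, and write $\mu(X)=\sum_{p\in X}\mu(p)$. For any real $\theta$, the predicate

$$\varphi(X)=\lceil \mu(X)>\theta\rceil$$

is called a *linear threshold function*.

**Definition 2.2.** A *linear threshold machine of rank $r$* is a predicate

$$M(X)=\Delta(\varphi_1(X),\ldots,\varphi_r(X)),$$

where $\Delta$ is any Boolean function and the $\varphi_k(X)=\lceil\mu_k(X)>\theta_k\rceil$ are linear threshold functions.

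**Definition 2.3.** A predicate has *finite rank* if there is an $r\ge1$ such that, for every $N$, some machine of rank $r$ computes it on $R_N$.

These notions come from [1]. Abelson's theorem concerns *uniform* machines, in which one choice of weights, thresholds and $\Delta$ serves for all retinas. He also assumes *finite sensitivity*, meaning that the non-zero weights are bounded away from zero. A predicate computed by a uniform machine has finite rank, and finite rank is all we shall assume. Thus the weights may be arbitrary real numbers, chosen afresh for each retina.

## 3. Topological Invariants

**Theorem 3.1.** *If $\psi$ is a topologically invariant predicate of finite rank, then $\psi(X)=\psi(Y)$ for all non-empty figures $X$ and $Y$.*

This contains Theorem 8.1 of [1]. The empty figure must be excluded, because $\lceil X\ne\emptyset\rceil$ has rank 1.

In what follows, intervals have integer endpoints and positive length, and a *rectangle* is a product of two intervals.

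**Definition 3.2.** An *$n$-grid* in $R_N$ is a choice of integers

$$0\le x_0<\cdots<x_n\le N,\qquad 0\le y_0<\cdots<y_n\le N .$$

Its *rectangles* are the sets $[x_i,x_{i'}]\times[y_j,y_{j'}]$ with $i<i'$ and $j<j'$. Among these are its $n^2$ *cells* $[x_{i-1},x_i]\times[y_{j-1},y_j]$.

**Lemma 3.3 (Ramsey).** *For every $n\ge1$ and $q\ge 2$ there is an $N$ such that, however the rectangles in $R_N$ are colored with $q$ colors, some $n$-grid has all its rectangles of one color.*

*Proof.* **Step 1: One dimension.** Suppose the intervals in $[0,L]$ are colored with $q$ colors, where $L=q^{qn}$. We find $x_0<\cdots<x_n$ with all the $[x_i,x_{i'}]$ of one color.

Start with the pool of points $0,\ldots,L$. Remove the least point $a$ and sort the other points $b$ by the color of $[a,b]$. Keep a largest class as the new pool, and label $a$ with its color. A pool of at least $q^t$ points, $t\ge1$, leaves a pool of at least $q^{t-1}$. So we can do this $qn$ times and still have a point left. Some $n$ of the removed points have the same label. These, followed by any point of the last pool, are the required $x_i$.

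**Step 2: Two dimensions.** Associate with each interval $J$ the list of colors of the rectangles $I\times J$, for $I\subset[0,L]$. There are at most $Q=q^{L^2}$ possible lists. Take $N=Q^{Qn}$. Step 1, with lists in place of colors, gives $y_0<\cdots<y_n$ such that all the $[y_j,y_{j'}]$ have the same list. This common list is a $q$-coloring of the intervals $I\subset[0,L]$, and Step 1 applied to it gives the $x_i$. ∎

*Proof of Theorem 3.1.* After a translation we may assume that $X,Y\subset R_n$ for some $n$. Take $r$ as in Definition 2.3, take $N$ from Lemma 3.3 with $q=4^r$, and let $\Delta(\varphi_1,\ldots,\varphi_r)$ compute $\psi$ on $R_N$. Color each rectangle $T$ by the $2r$ bits

$$\varphi_k(T),\qquad \lceil\mu_k(T)\ge0\rceil\qquad(k=1,\ldots,r).$$

Choose an $n$-grid whose rectangles all have one color, and let $W$ be the rectangle formed by all its cells.

Let $Z$ be any non-empty union of cells, and let $C$ be one of these cells, so that $C\subset Z\subset W$. For each $k$, either $\mu_k$ is non-negative on every cell or it is negative on every cell. Accordingly,

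$$\mu_k(C)\le\mu_k(Z)\le\mu_k(W)\qquad\text{or}\qquad\mu_k(C)\ge\mu_k(Z)\ge\mu_k(W).$$

But $\varphi_k(C)=\varphi_k(W)$, since $C$ and $W$ have the same color. Hence $\varphi_k(Z)=\varphi_k(W)$ for every $k$, and so $\psi(Z)=\psi(W)$.

Finally, choose increasing piecewise linear bijections $f,g$ of the real line with $f(i)=x_i$ and $g(i)=y_i$ for $0\le i\le n$. The stretch $(x,y)\mapsto(f(x),g(y))$ is a deformation of the plane, as one sees by interpolating linearly from the identity. It takes the squares of $R_n$ onto the cells, so it takes $X$ and $Y$ onto non-empty unions of cells. Therefore

$$\psi(X)=\psi(W)=\psi(Y). \qquad ∎$$

**Remark 3.4.** We used invariance only under translating a figure and stretching its rows and columns. These operations preserve both edge contacts and corner contacts. It is therefore immaterial whether squares meeting at a corner are regarded as connected.

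**Remark 3.5.** Avoiding the Saturation Theorem also avoids a difficulty in the memo version of [1]. The proof of that theorem applies the sensitivity bound, assumed for single weights, to sums of weights. This requires a further hypothesis, such as integer weights. For example, take $\theta=1$ and, for $i\ge1$, give squares $u_i,v_i,w_i$ the weights $1+2\cdot4^{-i}$, $-1$ and $1-4^{-i}$. Put $A_i=\{u_i,v_i\}$. Every finite union $B$ of sets $A_j$ with $j>i$ satisfies

$$\mu(B\cup\{w_i\})<1<\mu(A_i\cup B\cup\{w_i\}),$$

so no such union hides $A_i$.

## 4. Figures in Context

**Definition 4.1** ([1], §9). For a predicate $\psi$, put

$$\psi_{\text{in context}}(X)=\lceil \psi \text{ holds for some connected component of } X\rceil .$$

Call $\psi$ *divisible* if, whenever a connected figure satisfying $\psi$ is split into two disjoint connected figures, at least one of the two satisfies $\psi$.

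**Theorem 4.2.** *If $\psi$ is translation invariant and $\psi_{\text{in context}}$ has finite rank, then $\psi$ is divisible.*

Abelson obtains this for uniform machines by saturation ([1], Theorem 9.3). We count instead. The following lemma is an instance of Nechiporuk's method of counting subfunctions [6]. It rests on the familiar fact that a threshold function of a two-part input merely compares two numbers, which also underlies the lower bounds of Gröger and Turán [7] and Nisan [8].

**Lemma 4.3.** *Let $M$ be a machine of rank $r$, and suppose $2^m>(m+1)^r$. Let $A_1,\ldots,A_m$ and $B_1,\ldots,B_m$ be figures on its retina such that no $A_i$ shares a square with any $B_j$. For $S\subset\{1,\ldots,m\}$ put $B_S=\bigcup_{j\in S}B_j$. If, for all $i$ and $S$,*

$$M(A_i\cup B_S)=\begin{cases}\alpha & \text{when } i\in S,\\ \beta & \text{when } i\notin S,\end{cases}$$

*then $\alpha=\beta$.*

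*Proof.* For each $k$ consider the set

$$\{i:\varphi_k(A_i\cup B_S)=1\}=\{i:\mu_k(A_i)>\theta_k-\mu_k(B_S)\}.$$

If the indices are listed in increasing order of $\mu_k(A_i)$, this set is a final segment of the list. So it takes at most $m+1$ values as $S$ varies. The $r$ sets together determine $M(A_i\cup B_S)$ for every $i$. If $\alpha\ne\beta$ they therefore determine $S$, which gives $2^m\le(m+1)^r$. ∎

*Proof of Theorem 4.2.* Suppose a connected figure $X$ with $\psi(X)=1$ splits into disjoint connected figures $A$ and $B$ with $\psi(A)=\psi(B)=0$. Take $r$ as in Definition 2.3 for $\psi_{\text{in context}}$, and choose $m$ with $2^m>(m+1)^r$. On a large retina place $m$ translates $A_i\cup B_i$ of $A\cup B$, no two touching.

One component of $A_i\cup B_S$ is a translate of $X$ if $i\in S$, and of $A$ if $i\notin S$. All the others are translates of $B$. Thus

$$\psi_{\text{in context}}(A_i\cup B_S)=\lceil i\in S\rceil,$$

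contrary to Lemma 4.3. ∎

## 5. Bounds for Rank

The retina used in Section 3 is enormous. At the cost of a little geometry, Lemma 4.3 gives a second proof of Theorem 3.1, with no appeal to Ramsey's theorem and with a good bound.

**Theorem 5.1.** *Let $\psi$ be topologically invariant, and suppose $\psi(X)\ne\psi(Y)$ for two non-empty figures $X,Y\subset R_n$. For all sufficiently large $N$, a machine computing $\psi$ on $R_N$ has rank at least*

$$\frac{m}{\log_2(m+1)},\qquad\text{where } m=\left\lfloor \frac{N^2}{20n^2}\right\rfloor .$$

Rank $N^2$ suffices for any predicate on $R_N$, since each square can be given its own threshold element. For fixed $\psi$, the bound is thus sharp to within a factor $O(\log N)$.

*Proof.* Suppose the rank is smaller, so that Lemma 4.3 applies. Write $(a,b)$ for the square in column $a$ and row $b$. Put $H=\lfloor N/2\rfloor$ and call the first $H$ columns of $R_N$ the *left half*. A *dot outside* a figure is a square lying in the unbounded component of its complement.

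We use two standard deformations of the plane. A polygonal disc which meets a figure in just one edge can be retracted into the figure. A polygonal disc outside a figure can be moved onto any other such disc, keeping the figure fixed.

**Step 1.** *If $Z$ is a non-empty figure in the left half and $d$ is a dot outside $Z$, then $\psi(Z\cup d)=\psi(Z)$.*

Let $(a,b)$ be a rightmost square of $Z$. Form a comb $K$ from

- row $b$, from column $a+1$ to column $H+1$;
- all of column $H+2$;
- rows $1,5,9,\ldots$, from column $H+3$ to column $N$.

For integers $u\ge1$ and $v\ge0$, call $(H+2+2u,\,4v+2)$ a *tooth*, and call the square just above it its *tip*. The number of teeth with tips in $R_N$ is asymptotic to $N^2/16$. Choose $m$ of them, $B_1,\ldots,B_m$, with tips $t_1,\ldots,t_m$, and let $A_i=Z\cup K\cup t_i$.

*Case 1: $i\in S$.* Then $K\cup B_S\cup t_i$ is a disc which meets $Z$ exactly in the right edge of $(a,b)$. Hence $\psi(A_i\cup B_S)=\psi(Z)$.

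*Case 2: $i\notin S$.* Then $K\cup B_S$ is such a disc, and $t_i$ is a dot outside $Z\cup K\cup B_S$. Hence $\psi(A_i\cup B_S)=\psi(Z\cup d)$.

By Lemma 4.3 the two values are equal.

**Step 2.** *If $Z\subset R_n$ is non-empty and $p$ is a square of $R_n$ not in $Z$, then $\psi(Z\cup p)=\psi(Z)$.*

Fill the left half with translates of $R_n$ separated by blank rows and columns. Their number is asymptotic to $N^2/(2(n+1)^2)$, and so is at least $m$ for large $N$. Now let $A_i$ and $B_i$ be the copies of $Z$ and $p$ in the $i$-th translate.

The figure $A_i\cup B_S$ consists of a copy of $Z\cup p$ if $i\in S$, or of $Z$ if $i\notin S$, together with dots, each of which is outside the rest of the figure. Step 1 lets us erase these dots one at a time without changing $\psi$. Lemma 4.3 then gives the claim.

**Step 3.** Adding one square at a time, we obtain $\psi(X)=\psi(X\cup Y)=\psi(Y)$, a contradiction. ∎

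**Remark 5.2.** With a single row of teeth and a single row of translates, the same argument runs inside a sufficiently long horizontal strip of any fixed height at least 3. So Theorem 3.1 also holds when the retinas grow only in length and the figures are confined to such a strip.

## 6. Conclusion

For perceptrons of finite order the Euler characteristic is a real exception, and the analysis in [2] has to isolate it. Abelson's proof follows that route and then removes the exception by saturation. The argument of Section 3 shows that, for linear threshold machines, the Euler characteristic need never appear. A predicate of finite rank that is indifferent to the widths of rows and columns can tell only whether a figure is empty. Neither this limitation nor the one on figures in context depends on the precision of the weights, or on keeping the same weights as the retina grows.
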